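# A Sharp Kreiss Theorem for Nonlinear Cascades of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a gradient cascade, $m$ blocks of parameters take simultaneous gradient steps, and the loss of each block depends only on that block and on earlier ones. Pseudospectral analysis bounds the transient of the linearized iteration through the Kreiss constant of its Jacobian. We prove that Kreiss constants also control the nonlinear iteration. Assume that each loss is convex in its own block, that each step size is at most the reciprocal of the smoothness constant in that block, and that the Jacobian has Kreiss constant at most $K$ at every point. Then, from every initialization, the distance to any fixed point grows within $T\ge2$ steps by a factor of at most
$$C_m\big(K\sqrt{\log T}\big)^{m-1}.$$
The bound does not depend on the dimension, on a spectral gap, or on third derivatives. Under strong convexity, $\log T$ can be replaced by the logarithm of the inverse gap. Smooth examples match the bound up to a factor depending only on $m$, provided $K\ge2$ and $T$ exceeds a power of $K$ depending on $m$. By contrast, arbitrary products of admissible Jacobians can grow like $\sqrt T$. Under the same assumptions we obtain a gap-free rate for the best residual and stability under relative feedback of inverse-polylogarithmic size.

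**Keywords:** Kreiss constant, coupled gradient descent, nonlinear cascades, transient amplification, multilevel optimization, Moreau envelope, time-varying optimization

## 1. Introduction

Bilevel optimization (Franceschi et al., 2018) and two-time-scale learning (Konda and Tsitsiklis, 2004) update several groups of parameters at once. The iteration and its Jacobian are
$$z_{t+1}=z_t-V(z_t),\qquad J(z)=I-V'(z),\tag{1}$$
where $V$ stacks the scaled gradients of the individual losses. If information flows in one direction only, then $J(z)$ is block-triangular with symmetric diagonal blocks. It is usually non-normal, so errors can grow for a long time before they decay.

Ariq (2026) proposed measuring this growth by the Kreiss constant of $J$ and estimated that constant for two-level linear systems. The first limitation listed there is that the analysis is local. For a varying Jacobian, that paper multiplies one Kreiss constant per step, which gives a bound exponential in the horizon. Ariq and Wiest (2026) determine the exact worst case for two-level linear cascades with bounded coupling, and leave the nonlinear case open.

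We ask whether the Kreiss constants of the linearizations control the actual trajectory. For cascades of convex losses they do, and we determine the order of the loss.

**Why this matters in high dimension.** The classical Kreiss theorem loses a factor proportional to the dimension. Estimates based on coupling norms lose a factor of the inverse spectral gap at each level. Both factors become large in high-dimensional, ill-conditioned problems. Our bound has no dimension factor, and it loses only the square root of the logarithm of the inverse gap at each level.

**Contributions.** The following results hold for convex cascades whose Jacobians all have Kreiss constant at most $K$ (Assumption 3).

1. A global, dimension-free amplification bound of order $(K\sqrt{\log T})^{m-1}$ (Theorem 4).
2. A matching lower bound for each fixed $m\ge2$, when $K\ge2$ and $T\ge K^{C_m}$ (Theorem 5).
3. An energy estimate for gradient descent on a convex objective that varies roughly in time, which is the main tool (Theorem 7).
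4. Extensions to additive disturbances and to weak feedback that destroys triangularity (Theorems 8 and 9).
5. A rate of $1/T$, up to logarithms, for the best residual without strong convexity (Corollary 10).

**Technical overview.** The Kreiss condition says that implicit steps of every length are $K$-Lipschitz. Each block therefore sees an objective whose proximal maps move at a speed controlled by the blocks above it. This control holds at each time scale separately, and there are about $\log T$ scales. The difficulty is to show that their contributions add in squares.

Convexity makes each objective nearly affine along the descent direction at most scales. On a window of such a length we pass to a frame moving in that direction. In this frame we compare the trajectory with descent on a frozen objective, using a comparison path corrected at all finer scales. A pigeonhole argument over scales closes the estimate.

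## 2. Preliminaries

Norms are Euclidean or spectral. The symbol $\lesssim$ hides an absolute constant. The constants $C_m,c_m>0$ depend only on $m$ and may change from line to line. Time intervals consist of integers, and *dyadic* means equal to one of $1,2,4,\dots$. For a sequence $(p_t)$ put
$$[p]_T=\Big(\sum_{t<T}(t+1)\|p_t\|^2\Big)^{1/2},\qquad \Lambda_T=\log(eT).$$
By Cauchy–Schwarz, $\sum_{t<T}\|p_t\|\le\sqrt{\Lambda_T}\,[p]_T$.

**Definition 1 (Kreiss constant)** For a matrix $J$ with spectrum in the closed unit disk, $K(J)=\sup_{|\lambda|>1}(|\lambda|-1)\|(\lambda I-J)^{-1}\|$.

In dimension $n$ one has $1\le K(J)\le\sup_t\|J^t\|\le enK(J)$ (Kreiss, 1962; Spijker, 1991).

**Definition 2 (Moreau envelope)** For convex $f$ and $s>0$, let $M_sf(w)=\min_y\{f(y)+\|y-w\|^2/(2s)\}$ and $A_sf=\nabla M_sf$.

We use the following standard facts for convex $f$ with $1$-Lipschitz gradient (see Brézis, 1973; Bauschke and Combettes, 2017).

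- **(P1)** $q=A_sf(w)$ if and only if $q=\nabla f(w-sq)$. In that case $M_sf(w)=f(w-sq)+\frac s2\|q\|^2$.
- **(P2)** $M_sf$ is convex, $\inf f\le M_sf\le f$, and $A_sf$ is $\min(1,1/s)$-Lipschitz. Moreover $s\|A_sf(w)-A_sf(w')\|^2\le\langle A_sf(w)-A_sf(w'),w-w'\rangle$. The maps $I-sA_sf$ and $I-\nabla f$ are nonexpansive.
- **(P3)** $M_sM_{s'}f=M_{s+s'}f$ and $\partial_sM_sf=-\frac12\|A_sf\|^2$. As $s$ grows, $\|A_sf(w)\|$ is nonincreasing and $s\|A_sf(w)\|$ is nondecreasing.
- **(P4)** $\|A_sf(w)\|\le\|\nabla f(w)\|\le(1+s)\|A_sf(w)\|$.
- **(P5)** $A_s(f-\langle\xi,\cdot\rangle)(w)=A_sf(w+s\xi)-\xi$, and this vector is within $\|\xi\|$ of $A_sf(w)$.

**Related work.** For unstructured linear operators, a bounded Kreiss constant allows almost linear growth of the powers (Spijker et al., 2003). Recent refinements include Chalmoukis et al. (2025), Arnold (2026), and Nguyen-Cung and Nguyen (2026). These results concern a single linear operator.

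Deducing global stability from stability of every Jacobian is the Markus–Yamabe problem. It has a negative answer in general and a positive, qualitative answer for triangular maps (Cima et al., 1999). Contraction analysis treats hierarchies through coupling norms and contraction rates (Lohmiller and Slotine, 1998). In our setting that approach gives the polynomial bound (10). Peaking in nonlinear cascades was studied by Sussmann and Kokotović (1991).

Nonlinear semigroup theory covers nonexpansive resolvents, which correspond to $K=1$ (Crandall and Liggett, 1971). Time-dependent versions include Crandall and Pazy (1972) and Kunze and Monteiro Marques (1997).

We borrow three ideas. The time-weighted energy $[p]_T$ comes from the regularizing effect for convex gradient flows (Brézis, 1973). Square-summability of affine approximation errors over scales is in the spirit of Dorronsoro (1985). Our lower bound uses the long gradient paths that Gupta et al. (2021) obtain from quadratics with geometric spectra. We know of no earlier version of Theorem 4, 5 or 7.

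## 3. Problem Setup

Let $z=(z^1,\dots,z^m)$, with blocks of arbitrary finite dimensions. Block $i$ has a $C^2$ loss $F_i(z^1,\dots,z^i)$ and a step size $\eta_i>0$. In (1) we take
$$V^i(z)=\eta_i\nabla_{z^i}F_i(z^1,\dots,z^i).$$

**Assumption 3**

- (a) $0\preceq\eta_i\nabla^2_{z^iz^i}F_i\preceq I$ everywhere, for each $i$.
- (b) $K(J(z))\le K$ for every $z$.
- (c) There is a point $z^*$ with $V(z^*)=0$.

We say that the cascade has *gap* $1/\kappa$, where $\kappa\ge2$, if also $\eta_i\nabla^2_{z^iz^i}F_i\succeq I/\kappa$ everywhere for each $i$. No joint convexity is assumed, and the Jacobian may vary arbitrarily fast from point to point.

## 4. Core Theory: Nonlinear Cascades

**Theorem 4 (Nonlinear Kreiss bound)** *Under Assumption 3, every orbit of (1) satisfies, for all $T\ge1$,*
$$\max_{t\le T}\|z_t-z^*\|+[V(z_\cdot)]_T\le C_m\big(K\sqrt{\Lambda_T}\big)^{m-1}\|z_0-z^*\|.\tag{2}$$
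*If the cascade has gap $1/\kappa$, then also*
$$\sup_{t\ge0}\|z_t-z^*\|\le C_m\big(K\sqrt{\log\kappa}\big)^{m-1}\|z_0-z^*\|.\tag{3}$$

The proof (Appendix A) uses the resolvent bound in Assumption 3(b) only at real $\lambda>1$.

**Theorem 5 (Lower bound)** *Let $m\ge2$, $K\ge2$ and $T\ge K^{C_m}$. There is a $C^\infty$ cascade satisfying Assumption 3, with gap $1/T$ and total dimension at most $\log T$, and an orbit with $z_0\ne z^*$ such that*
$$\max_{t\le T}\|z_t-z^*\|\ge c_m\big(K\sqrt{\log T}\big)^{m-1}\|z_0-z^*\|.$$

**Remark 6** The exponents of $K$ and of the logarithm in (2) and (3) are therefore optimal. For a leader and one follower, the worst amplification is of order $K\sqrt{\log\kappa}$ in the range covered by Theorem 5. In the examples, $J(z^*)$ is a symmetric contraction, so linearization at the equilibrium predicts no amplification at all.

Theorem 4 follows by applying the next result to one block at a time.

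**Theorem 7 (Descent on a roughly varying objective)** *Let $G_0,G_1,\dots$ be convex functions with $1$-Lipschitz gradients, and write $A^t_s=A_sG_t$. Suppose that numbers $c_t,R_0\ge0$ satisfy, for all $s>0$, all $w$ and all $t\le t'$,*
$$\|A_s^t(w)-A_s^{t'}(w)\|\le c_t+c_{t'}+\frac1s\sum_{t\le k<t'}c_k,\tag{4}$$
$$\|A_s^t(0)\|\le c_t+\frac1s\Big(R_0+\sum_{k<t}c_k\Big).\tag{5}$$
*Let $p_t=\nabla G_t(y_t)$, $y_{t+1}=y_t-p_t$, and $B(T)=\|y_0\|+R_0+\sqrt{\Lambda_T}\,[c]_T$. Then, for dyadic $T$,*
$$\max_{t\le T}\|y_t\|+[p]_T\lesssim\sum_{l\ge1}2^{-l}B(2^lT).$$

Condition (4) allows the objective to be translated at speed $c_t$. It also allows a tilt of size $c_t$ with no regularity in time. The mixture of these two effects may differ between points and between scales $s$.

## 5. Beyond Block-Triangular Structure

**Theorem 8 (Additive disturbances)** *Under Assumption 3, let $z_{t+1}=z_t-V(z_t)+\xi_t$ for arbitrary vectors $\xi_t$. Then, for all $T\ge1$,*
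$$\max_{t\le T}\|z_t-z^*\|+[V(z_\cdot)]_T\le C_m\big(K\sqrt{\Lambda_T}\big)^{m-1}\Big(\|z_0-z^*\|+\sqrt{\Lambda_T}\,[\xi]_T\Big).\tag{6}$$

This lets later blocks act on earlier ones. For example, a leader may use a gradient whose error is proportional to the follower's residual.

**Theorem 9 (Weak feedback)** *Let $V$ satisfy Assumption 3. Let $\widetilde V$ be any map with $\|\widetilde V(z)-V(z)\|\le\varepsilon\|V(z)\|$ for all $z$, and let $z_{t+1}=z_t-\widetilde V(z_t)$.*

*(a) If $\varepsilon\le c_mK^{1-m}\Lambda_T^{-m/2}$, then (2) holds at horizon $T$.*

*(b) If $V$ has gap $1/\kappa$ and $\varepsilon\le c_mK^{1-m}(\log(K\kappa))^{-m/2}$, then every orbit converges geometrically to $z^*$, and*
$$\sup_t\|z_t-z^*\|\le C_m\big(K\sqrt{\log(K\kappa)}\big)^{m-1}\|z_0-z^*\|.$$

## 6. Finite-Horizon Error: A Gap-Free Rate

Since $\sum_{t<T}(t+1)\ge T^2/2$, the energy term in (2) gives a convergence rate.

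**Corollary 10** *Under Assumption 3,*
$$\min_{t<T}\|V(z_t)\|\le\frac{C_m\big(K\sqrt{\Lambda_T}\big)^{m-1}}{T}\,\|z_0-z^*\|.\tag{7}$$

For two levels, $\|z_0-z^*\|\le1$ and $\delta\le1/2$, some iterate therefore has residual at most $\delta$ within $O\big(K\delta^{-1}\sqrt{\log(K/\delta)}\big)$ steps. No separation of time scales is required.

## 7. Examples

**Tracking a nonlinear target.** Take two levels with $F_2(x,y)=g(y-\psi(x))$, where $\psi$ is $R$-Lipschitz, and suppose Assumption 3(a) and (c) hold. Let $H_1,H_2$ be the scaled diagonal Hessian blocks at a point. The off-diagonal block of $(\lambda I-J)^{-1}$ is
$$(\lambda-1+H_2)^{-1}H_2\,\psi'\,(\lambda-1+H_1)^{-1}.$$
For $h\in[0,1]$ we have $|\lambda-1+h|\ge|\lambda|-1+h$, so $K\le1+R$. With gap $1/\kappa$, Theorem 4 bounds the global amplification by $O((1+R)\sqrt{\log\kappa})$. The coupling norm divided by the gap can be as large as $R\kappa$.

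**Arbitrary products grow much faster.** On $\mathbb R\times\mathbb R^2$, let
$$J_t=\begin{bmatrix}1&0\\ n_t&I-n_tn_t^\top\end{bmatrix},\qquad\|n_t\|=1.$$
Each $J_t$ is the Jacobian of a two-level cascade satisfying Assumption 3(a). It is idempotent with norm $\sqrt2$, so $K(J_t)\le\sqrt2$. Start from $(1,0)$ and choose $n_t$ orthogonal to the current second block $y_t$. Then $y_{t+1}=y_t+n_t$ and $\|y_t\|=\sqrt t$. No estimate valid for all sequences of admissible Jacobians can therefore give Theorem 4.

## 8. Discussion

For convex cascades, a uniform bound on the Kreiss constants of the Jacobians is a global certificate. Each additional level costs a factor of order $K\sqrt{\log T}$. The lower bound shows the source of this factor: a relaxing block can travel $\sqrt{\log T}$ times its initial distance, and a nonlinear coupling can turn that path length into displacement of the next block.

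**Limitations.**

1. The Kreiss bound is required at every point. Nonconvex blocks and momentum are not covered.
2. The constants $C_m$ are not optimized, and sharpness is proved only for $K\ge2$ and $T\ge K^{C_m}$.
3. We do not claim that the feedback threshold in Theorem 9 or the logarithm in (7) is optimal.
4. We bound the distance to a fixed point, and make no claim about the distance between two arbitrary orbits.
5. Theorem 8 treats disturbances in the worst case and does not exploit cancellation in zero-mean noise.

## Appendix A. Proof of Theorems 4 and 8: Upper Bounds

We use Theorem 7, which is proved in Appendices C and D. Translate so that $z^*=0$.

**Implicit steps are Lipschitz.** Taking $\lambda=1+1/s$ in Definition 1 gives $\|(I+sV'(z))^{-1}\|\le K$. The map $I+sV$ is a bijection, because it can be inverted block by block with proximal maps. Its inverse is $C^1$ with derivative bounded by $K$, and hence is $K$-Lipschitz. By triangularity, the same holds for the subsystem of the first $i$ blocks.

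Fix $i$. Write $x$ for the first $i-1$ blocks, $v(x)$ for the corresponding blocks of $V$, and $f_x=\eta_iF_i(x,\cdot)$. In the subsystem, $I+sV$ sends $(x,\,w-sA_sf_x(w))$ to $(x+sv(x),\,w)$. Therefore
$$\|A_sf_x(w)-A_sf_{x'}(w)\|\le K\Big(\|v(x)-v(x')\|+\frac{\|x-x'\|}s\Big).\tag{8}$$
Also $v(0)=0$ and $A_sf_0(0)=0$. Taking $s=1$ and using (P4), we obtain
$$\|\nabla f_x(0)\|\le2K\big(\|v(x)\|+\|x\|\big).\tag{9}$$

**Proof of (6) and (2).** Set $\xi_t=0$ for $t\ge T$, and let $d_t=z_t-z_{t+1}=V(z_t)-\xi_t$. For block $i$ take
$$G_t=f_{x_t}-\langle\xi_t^i,\cdot\rangle,\qquad c_t=K\|d_t^{<i}\|+K\|\xi_t^{<i}\|+\|\xi^i_t\|,\qquad R_0=K\|x_0\|.$$
Then $y_t=z_t^i$ and $p_t=d_t^i$. Conditions (4) and (5) follow from (8) and (P5).

Put $Z(S)=\|z_0\|+\sqrt{\Lambda_S}\,[\xi]_T$. We claim that for every dyadic $S$,
$$\max_{t\le S}\|z^i_t\|+[d^i]_S\le C_m\big(K\sqrt{\Lambda_S}\big)^{i-1}Z(S).$$
For $i=1$ we have $B(S)\le Z(S)$. For $i>1$, the claim for the earlier blocks gives $B(S)\le C_m(K\sqrt{\Lambda_S})^{i-1}Z(S)$. In both cases Theorem 7 proves the claim for block $i$, because $\Lambda_{2^lS}\le(1+l)\Lambda_S$.

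Choosing $S\in[T,2T)$ and summing over $i$ proves (6). The case $\xi=0$ is (2).

**Proof of (3).** With gap $1/\kappa$, the map $I-\nabla f_x$ is $(1-1/\kappa)$-Lipschitz. Since $v(x_t)=x_t-x_{t+1}$, (9) gives
$$\|z^i_{t+1}\|\le(1-1/\kappa)\|z_t^i\|+2K\big(2\|x_t\|+\|x_{t+1}\|\big).$$
As $1-1/\kappa\ge1/2$, induction on $i$ yields
$$\|z_t\|\le C_m\big(K(t+1)\big)^{m-1}(1-1/\kappa)^t\|z_0\|.\tag{10}$$
For $t\ge\kappa^2$ we have $(1-1/\kappa)^t\le e^{-\sqrt t}$, so the right side is at most $C_mK^{m-1}\|z_0\|$. For earlier times, apply (2) with $T=\lceil\kappa^2\rceil$. ∎

## Appendix B. Proof of Theorem 5: Lower Bound

**Construction.** Let $N$ be the largest integer such that $P=4^N$ satisfies $P^{3m}\le T$. Then $c_m\log T\le N$ and $mN\le\log T$. Put
$$b=\frac{K-1}{3\sqrt m},\qquad D_i=\Big(\frac{b\sqrt N}{16}\Big)^{i-1},\qquad\theta_i=P^{-3i}.$$
If the exponent in $T\ge K^{C_m}$ is large enough, then $N$ exceeds any prescribed function of $m$, $b\le P$, and $1\le D_i\le P$ for $i\le m$.

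Each block lies in $\mathbb R^N$. Let $\mathbf e=N^{-1/2}(1,\dots,1)$, and let $H_i$ be diagonal with entries $h_{i,k}=P^{2-3i}4^{-k}$ for $1\le k\le N$. Write $a_i=\|H_iz^i\|$.

Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$, equal to $0$ on $[1,\infty)$, and with $|\chi'|\le3$. Mollifying $(\min(a,\theta_{i-1})-2\theta_i)_+$ at radius $\theta_i$ gives a smooth $1$-Lipschitz function $\varphi_i\ge0$ such that
$$\varphi_i=0\text{ on }[0,\theta_i],\qquad\min(a,\theta_{i-1})-3\theta_i\le\varphi_i(a)\le\theta_{i-1}.$$
Define
$$f_i=\varphi_i(a_i)\prod_{j<i}\chi(a_j/\theta_j),\qquad V^1=H_1z^1,\qquad V^{i+1}=H_{i+1}z^{i+1}-bf_i\,\mathbf e.$$
Each $f_i$ is smooth, since $\chi$ and $\varphi_i$ are constant near zero. This is a cascade with unit step sizes and losses $F_1=\frac12\langle z^1,H_1z^1\rangle$ and
$$F_{i+1}=\tfrac12\langle z^{i+1},H_{i+1}z^{i+1}\rangle-bf_i\langle\mathbf e,z^{i+1}\rangle.$$
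It satisfies Assumption 3(a), has gap $1/T$, and fixes the origin.

**Kreiss constant.** If $\nabla f_i(z)\ne0$, then $a_i>\theta_i$ and $a_j<\theta_j$ for all $j<i$. At a given point this holds for at most one $i$. The partial derivatives of $f_i$ with respect to the $a_j$ are bounded by $3$. With $H=\operatorname{diag}(H_1,\dots,H_m)$, it follows that
$$J(z)=I-H+b\,u\zeta^\top H.$$
Here $u$ is a unit vector in block $i+1$, and $\zeta$ is supported in the first $i$ blocks with $\|\zeta\|\le3\sqrt m$.

Let $R=(\lambda-1+H)^{-1}$ with $|\lambda|>1$. Since $\zeta^\top HRu=0$,
$$(\lambda I-J(z))^{-1}=R+bRu\zeta^\top HR.$$
We have $(|\lambda|-1)\|R\|\le1$ and $\|HR\|\le1$. Hence $K(J(z))\le1+3b\sqrt m=K$.

**The orbit.** Start at $z_0=(\mathbf e,0,\dots,0)$. All coordinates remain nonnegative. Put $T_0=0$ and $T_i=P^{3i}$ for $i\ge1$. We prove by induction on $i$ that

- $z^i_{T_{i-1}}\ge D_i\mathbf e$ coordinatewise, and
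- $a_j\le\theta_j/2$ for all $j<i$ at all times $t\ge T_{i-1}$.

Both statements hold for $i=1$. Assume them for some $i<m$. From time $T_{i-1}$ on, block $i$ receives no input and $f_i=\varphi_i(a_i)$.

At time $T_{i-1}$, block $i$ has norm at most $1+bT_{i-1}\le P^{3i}$. The smallest entry of $H_i$ is $P^{1-3i}$. Thus for $t\ge T_i$ we have $a_i\le P^{3i}e^{-P/2}\le\theta_i/2$, which is the second statement for $i+1$.

For the first statement, fix $k$ and write $h=h_{i,k}$. At each of the $3/(4h)$ times with $1/(4h)<t-T_{i-1}\le1/h$, coordinate $k$ gives $a_i\ge hD_i/(4\sqrt N)$. This lower bound is at most $\theta_{i-1}$, so at these times
$$f_i\ge\frac{hD_i}{4\sqrt N}-3\theta_i.$$
The $N$ time ranges are disjoint, precede $T_i$, and have total length at most $P^{3i-1}$. Consequently
$$\sum_{t<T_i}f_i(z_t)\ge\frac3{16}D_i\sqrt N-\frac3P\ge\frac18D_i\sqrt N.$$
Since $h_{i+1,k}T_i\le1/P$, block $i+1$ retains at least half of each input until time $T_i$. Hence $z^{i+1}_{T_i}\ge D_{i+1}\mathbf e$.

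Finally, $T_{m-1}\le T$ and $\|z_{T_{m-1}}\|\ge D_m\ge c_m(K\sqrt{\log T})^{m-1}$. ∎

## Appendix C. Proof of Theorem 7: The Energy Estimate

Suppose $q=\nabla G_t(u)$. Its *transport to time $t'$ at scale $s$* is the pair
$$q'=A_s^{t'}(u+sq),\qquad u'=u+s(q-q').$$
By (P1), $q'=\nabla G_{t'}(u')$ and $q=A^t_s(u+sq)$. Thus (4) gives
$$\|u-u'\|=s\|q-q'\|\le s(c_t+c_{t'})+\sum_{\min(t,t')\le k<\max(t,t')}c_k.\tag{11}$$

The first lemma controls the position, and also the velocity at the scale of the elapsed time.

**Lemma 11 (Coarse estimate)** *Let $\alpha_t=A^t_{t+1}(y_t)$. For dyadic $T$,*
$$\max_{t\le T}\|y_t\|+[\alpha]_T\lesssim B(T)+\sqrt{B(T)\,[p]_T}.$$

**Proof** Write $B=B(T)$, $Y=\max_{t\le T}\|y_t\|$ and $T=2^L$. Let $W_0=\{0\}$ and $W_k=[2^{k-1},2^k)$ for $1\le k\le L$. Put $\delta_k=\sum_{t\in W_k}c_t$, and let $t_k$ minimize $c_t$ on $W_k$. Then $2^kc_{t_k}\le2\delta_k$ and $\sum_k\delta_k\le B$.

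We construct reference points backward in time. Start with $q^L=A_T^{t_L}(0)$ and $u^L=-Tq^L$. By (5), $\|u^L\|=T\|q^L\|\le3B$. Obtain $(u^k,q^k)$ by transporting $(u^{k+1},q^{k+1})$ to time $t_k$ at scale $2^k$. By (11),
$$\|u^k-u^{k+1}\|=2^k\|q^k-q^{k+1}\|\le3(\delta_k+\delta_{k+1}).$$
Summing gives
$$\max_k\|u^k\|+\sum_k\|u^k-u^{k+1}\|+\sum_k2^k\|q^k\|\lesssim B.$$

For $t\in W_k$, transport $(u^k,q^k)$ to time $t$ at scale $2^k$, and call the result $(u_t,q_t)$. With $\pi_t=c_t+3\cdot2^{-k}\delta_k+\|q^k\|$, we have
$$\|q_t\|\le\pi_t,\qquad\|u_t-u^k\|\le2(t+1)\pi_t,\qquad\sum_{t<T}\pi_t+[\pi]_T\lesssim B.$$

Put $S=t+1$. Convexity, smoothness and (P1) give
$$G_t(u_t)\ge G_t(y_t)+\langle p_t,u_t-y_t\rangle+\tfrac12\|p_t-q_t\|^2,$$
$$G_t(y_t)\ge G_t(y_t-S\alpha_t)+S\|\alpha_t\|^2\ge G_t(u_t)+\langle q_t,y_t-S\alpha_t-u_t\rangle+S\|\alpha_t\|^2.$$
Adding these gives a lower bound for $\langle p_t,y_t-u_t\rangle$. Substituting it in the expansion of $\|y_t-p_t-u^k\|^2$ yields
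$$\|y_{t+1}-u^k\|^2-\|y_t-u^k\|^2+S\|\alpha_t\|^2\lesssim\pi_t(Y+B)+S\pi_t(\pi_t+\|p_t\|).$$
Changing the reference point from $u^k$ to $u^{k+1}$ costs at most a constant times $(Y+B)\|u^k-u^{k+1}\|$. Summing up to each time $t\le T$ gives $Y^2+[\alpha]_T^2\lesssim B^2+BY+B[p]_T$. Absorb the term $BY$ into the left side. ∎

**Windows.** Define the defect
$$\Delta_s(t)=\frac{G_t(y_t)-G_t(y_t-sq)}s-\|q\|^2\ \ge0,\qquad q=A_s^t(y_t).$$
It measures how far $G_t$ is from being affine between $y_t$ and its proximal point.

A *window* is a pair of integers $(a,s)$ with $s\ge2$ dyadic and $a\ge s$. Put $I=[a,a+s)$ and $I^+=[a-s,a+s)$. For dyadic $h\le s$, let $\mathbb E_h$ replace a sequence by its averages on the intervals $[a+kh,a+(k+1)h)$, $k\in\mathbb Z$, which we call *cells*. Write $\bar p_I$ for the mean and $\|p\|_I$ for the root mean square over $I$, and likewise for other intervals. Set
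$$\mathcal B=\max_{h\le s}\,(h/s)^{1/10}\|\mathbb E_hp-\bar p_{I^+}\|_{I^+},\qquad\mathcal C^2=c_a^2+\|c\|_{I^+}^2,\qquad\mathcal D^2=\Delta_{2s}(a)+\frac1{2s}\sum_{t\in I^+}\Delta_s(t).$$

**Lemma 12 (Summability over scales)** *For any finite interval $\mathcal T$, the sum of $\mathcal B^2+\mathcal D^2$ over all windows with $I^+\subset\mathcal T$ is $\lesssim\sum_{t\in\mathcal T}\|p_t\|^2$.*

**Proof** Fix $t$ and let $\phi(s)=\frac1{2s}\int_0^s\|A_\sigma^t(y_t)\|^2\,d\sigma$. By (P1) and (P3),
$$\Delta_s(t)=\phi(s)-\tfrac12\|A_s^t(y_t)\|^2\le2\big(\phi(s)-\phi(2s)\big).$$
The sum over dyadic $s$ is at most $2\phi(1)\le\|p_t\|^2$. This handles $\mathcal D$.

For $\mathcal B$, replace $p$ by zero outside $\mathcal T$, and put $N(h)=\sum_{a\in\mathbb Z}\|\bar p_{[a,a+h)}\|^2$. By orthogonality,
$$\sum_{a\in\mathbb Z}\|\mathbb E_hp-\bar p_{I^+}\|^2_{I^+}=N(h)-N(2s).$$
In particular, $N$ is nonincreasing on dyadic arguments. Bounding the maximum in $\mathcal B^2$ by a sum, we obtain
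$$\sum\mathcal B^2\le\sum_{l\ge0}2^{-l/5}\sum_{\text{dyadic }s\ge2^l}\big(N(2^{-l}s)-N(2s)\big)\le N(1)\sum_{l\ge0}(l+1)2^{-l/5}.\qquad∎$$

**Lemma 13 (Window estimate)** *For each dyadic $n\ge2$ there is a constant $C(n)$ such that every window satisfies, with $h=\max(1,s/n)$,*
$$X(a,s):=\|\mathbb E_hp-A_{2s}^a(y_a)\|_I\le2\mathcal B+12\mathcal D+C(n)\,\mathcal C.$$

The proof is in Appendix D. What matters below is that the coefficients of $\mathcal B$ and $\mathcal D$ do not depend on $n$.

**Proof of Theorem 7.** Let $n=2^\beta$, with $\beta$ to be chosen. Let $\tau\ge4n$ be dyadic and put $\mathcal T=[\tau/2,4\tau)$.

For each of the $\beta$ choices $s_0\in\{\tau/4,\tau/8,\dots,\tau/(2n)\}$, define $s_{i+1}=\max(1,s_i/n)$ and stop on reaching $1$. Different choices use disjoint sets of scales $s_i>1$. By Lemma 12, we can choose $s_0$ so that the windows in $\mathcal T$ at its scales satisfy
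$$\sum(\mathcal B^2+\mathcal D^2)\lesssim\frac1\beta\sum_{t\in\mathcal T}\|p_t\|^2.\tag{12}$$

Partition $W=[a_0,a_0+s_0)$ successively into intervals of lengths $s_1,s_2,\dots,1$. Nested averages have orthogonal increments, and the mean minimizes the mean square deviation. Hence
$$\|p\|_W^2\le2\|A^{a_0}_{2s_0}(y_{a_0})\|^2+3\sum_{i:\,s_i>1}\ \frac{s_i}{s_0}\sum_{0\le k<s_0/s_i}X(a_0+ks_i,s_i)^2.$$

Sum this over $\tau-s_0<a_0<2\tau$. Every window that occurs has $I^+\subset\mathcal T$ and receives total weight at most one. By (P3), $\|A^{a_0}_{2s_0}(y_{a_0})\|\le2n\|\alpha_{a_0}\|$. At each of the at most $\log_2\tau$ scales, $\sum_a\mathcal C^2\le2\sum_{t\in\mathcal T}c_t^2$. Lemma 13 and (12) now give, for a new constant $C(n)$,
$$\sum_{\tau\le t<2\tau}\|p_t\|^2\lesssim\sum_{t\in\mathcal T}\Big(\frac1\beta\|p_t\|^2+C(n)\|\alpha_t\|^2+C(n)\,c_t^2\log\tau\Big).$$

Multiply by $\tau$ and sum over dyadic $\tau\in[4n,T/2]$. For $t<4n$, use $\|p_t\|\le(t+2)\|\alpha_t\|$ from (P4). The result is
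$$[p]_T^2\lesssim\beta^{-1}[p]_{2T}^2+C(n)\big([\alpha]_{2T}^2+B(2T)^2\big).$$
Fix $\beta$ to be a large absolute constant. Lemma 11 and Young's inequality then give an absolute constant $C$ with
$$[p]_T\le\tfrac18[p]_{2T}+CB(2T).\tag{13}$$

By (5) and (P4), $\|\nabla G_t(0)\|\le2B(T)$ for $t<T$. Nonexpansiveness gives $\|y_{t+1}\|\le\|y_t\|+2B(T)$, and so $[p]_T\lesssim T^2B(T)$. We may assume that the series in Theorem 7 converges. Then $8^{-l}[p]_{2^lT}\to0$, and iterating (13) bounds $[p]_T$. Lemma 11 then bounds $\max_{t\le T}\|y_t\|$. ∎

## Appendix D. Proof of Lemma 13: Comparison in a Moving Frame

**Step 1: The frame.** Put
$$q=A_{2s}^a(y_a),\qquad\ell_t=y_a-(t-a)q,\qquad r_t=y_t-\ell_t,\qquad g_t=p_t-q.$$
Then $r_a=0$ and $r_{t+1}=r_t-g_t$. Define
$$\mathcal R=\max_{h'\le s}\,(h'/s)^{1/10}\|\mathbb E_{h'}g\|_{I^+},\qquad\rho=\mathcal R+\mathcal C+\mathcal D.$$
Since $\|\bar p_{I^+}-\bar p_I\|\le\mathcal B$ and $\|\bar p_I-q\|\le X(a,s)$,
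$$\mathcal R\le2\mathcal B+X(a,s).\tag{14}$$

For $|t-a|\le s$, the interval between $a$ and $t$ is a union of cells, at most one of each length. The sum of $g$ over a cell of length $h'$ has norm at most $\sqrt{2sh'}\,\|\mathbb E_{h'}g\|_{I^+}\le\sqrt2\,s(h'/s)^{2/5}\mathcal R$. Therefore
$$\|r_t\|\lesssim s\mathcal R\qquad(|t-a|\le s).\tag{15}$$

Let $\Gamma_t=G_t-\langle q,\cdot\rangle$ and $\mathcal A^t_\sigma=A_\sigma\Gamma_t$. By (P5), these maps also satisfy (4). The function $\Gamma_a$ is minimized at $\ell_{a+2s}$. Subtract a constant so that its minimum is zero. Then $\Gamma_a(\ell_a)=2s\Delta_{2s}(a)$, and convexity gives
$$0\le\Gamma_a(\ell_t)\le2s\mathcal D^2\qquad(a\le t\le a+2s).\tag{16}$$

**Step 2: A frozen trajectory.** Let $\Psi$ be $\Gamma_a$ or one of its Moreau envelopes. It is convex and nonnegative, has $1$-Lipschitz gradient, vanishes at $\ell_{a+2s}$, and satisfies (16). For $t\in I$ define
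$$u_a=0,\qquad\tilde g_t=\nabla\Psi(\ell_t+u_t),\qquad u_{t+1}=u_t-\tilde g_t.$$
We claim that
$$\|u_t\|\le2s\mathcal D\quad(a\le t\le a+s),\qquad\|\tilde g\|_I\le5\mathcal D.\tag{17}$$

Smoothness and convexity give
$$0\le\Psi(\ell_t+u_{t+1})\le\Psi(\ell_t+u_t)-\tfrac12\|\tilde g_t\|^2\le\Psi(\ell_t)+\tfrac12\big(\|u_t\|^2-\|u_{t+1}\|^2\big).$$
Together with (16), this proves the first bound.

For the second, let $t,t+1\in I$ and $L=a+2s-t>s$. The point $\ell_{t+1}+(1-1/L)u_{t+1}$ lies on the segment from $\ell_t+u_{t+1}$ to the minimizer $\ell_{a+2s}$. The value of $\Psi$ there is thus at most $\Psi(\ell_t+u_{t+1})$. The gradient inequality at $\ell_{t+1}+u_{t+1}$ then gives
$$\Psi(\ell_{t+1}+u_{t+1})\le\Psi(\ell_t+u_t)-\tfrac12\|\tilde g_t\|^2+2\mathcal D\|\tilde g_{t+1}\|.$$
Sum over $t$, and use $\frac12\|\tilde g_t\|^2\le\Psi(\ell_t+u_t)$ at the last time in $I$. We get $\frac12\|\tilde g\|_I^2\le2\mathcal D^2+2\mathcal D\|\tilde g\|_I$, which proves (17).

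**Step 3: Envelope gradients vary slowly along the line.** For $k\in I^+$ let
$$\omega_k=s\big(\rho+c_k+\sqrt{\Delta_s(k)}\big),\qquad\text{so that}\qquad\|\omega\|_{I^+}\lesssim s\rho.$$
By (P1) and (16), $\frac\sigma2\|\mathcal A_\sigma^a(\ell_t)\|^2\le2s\mathcal D^2$. Combining this with (4) and (P2), there is an absolute constant $C$ such that
$$\sigma\|\mathcal A_\sigma^k(\ell_t+w)\|\le\|w\|+C\omega_k\qquad(0<\sigma\le s,\ \ a\le t\le a+2s).\tag{18}$$

Now let $\sigma\le s/4$ and $t,t'\in I\cap[k+\sigma,k+3\sigma]$. We claim that
$$\sigma\|\mathcal A^k_\sigma(\ell_t+w)-\mathcal A_\sigma^k(\ell_{t'}+w)\|^2\lesssim\frac{|t-t'|}{\sigma^2}\,\Omega^2,\qquad\Omega=\|w\|+\omega_k.\tag{19}$$

Let $q'=A_s^k(y_k)$. By (P5), $q'-q=\mathcal A_s^k(\ell_{k+s}+r_k)$, so (15) and (18) give $s\|q'-q\|\lesssim\omega_k$. Put
$$\gamma=\mathcal A_\sigma^k(\ell_t+w),\qquad Y=\ell_t+w-\sigma\gamma,\qquad\nu=\gamma+q-q'.$$
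Then $\|\nu\|\lesssim\Omega/\sigma$, and $\nu$ is the gradient at $Y$ of the convex function $G_k-\langle q',\cdot\rangle$. This function is minimized at $y_k-sq'$, and at $y_k$ it exceeds its minimum by $s\Delta_s(k)$. Hence
$$\langle\nu,y_k-Y\rangle\le s\Delta_s(k)\le\Omega^2/s,\qquad\langle\nu,Y-y_k+sq'\rangle\ge0.$$

Up to vectors of norm $\lesssim\Omega$, the vector $y_k-Y$ equals $(t-k)q$, and $Y-y_k+sq'$ equals $(s-t+k)q$. Both coefficients are at least $\sigma$. The two inequalities therefore give $|\langle\nu,q\rangle|\lesssim\Omega^2/\sigma^2$.

The same holds for the vector $\nu'$ defined with $t'$ in place of $t$. By (P2), the left side of (19) is at most $(t'-t)\langle\nu-\nu',q\rangle$. This proves (19).

**Step 4: Correcting the frozen trajectory at all finer scales.** Fix an integer $j_0\ge2$ with $16^{j_0}\ge n$. In Steps 4 and 5 assume $s\ge16^{j_0}$. Set
$$\sigma_j=2^{-j}s,\qquad\theta_j=\max(1,16^{-j}s),$$
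and let $j_1\ge j_0$ be the first index with $\theta_{j_1}=1$. In Step 2 take $\Psi=M_{\sigma_{j_0}}\Gamma_a$. Define sequences on $I$ by
$$w^{j_0}=u,\qquad\gamma^j_t=\mathcal A^t_{\sigma_j}(\ell_t+w_t^j),\qquad\bar\gamma^j=\mathbb E_{\theta_j}\gamma^j,\qquad w^{j+1}=w^j-\sigma_{j+1}\bar\gamma^j.$$
The sequence $w^j-u$ is constant on cells of length $\theta_j$. By (17), (18) and induction, $\|w^j\|_I\lesssim(3/2)^js\rho$.

Let $j_0\le j<j_1$, and let $t,t'$ lie in the same cell of length $\theta_j$. Put $k=t-2\sigma_j\in I^+$. We compare $\gamma^j_t$ with $\gamma^j_{t'}$ in three moves.

- Replacing both objectives by $\Gamma_k$ costs, by (4), at most $c_t+c_{t'}+2c_k+\frac2{\sigma_j}\sum_{l\in I^+\cap[k,k+3\sigma_j)}c_l$.
- Replacing $w^j_{t'}$ by $w_t^j$ costs at most $\|u_t-u_{t'}\|/\sigma_j$. This is at most the mean of $\|\tilde g\|$ over the cell.
- The remaining difference is bounded by (19) with $w=w_t^j$.

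Square, then average over $t'$ in the cell of $t$ and over $t\in I$. This gives
$$\sigma_j\|\gamma^j-\bar\gamma^j\|_I^2\lesssim\sigma_j\rho^2+\frac{\theta_j}{\sigma_j^2}\Big(\frac94\Big)^js^2\rho^2=\Big(2^{-j}+\Big(\frac9{16}\Big)^j\Big)s\rho^2.\tag{20}$$
For $j_0\le j\le j_1$, the definition of $\mathcal R$ gives
$$\sigma_j\|\mathbb E_{\theta_j}g\|_I^2\lesssim2^{-j}16^{j/5}s\mathcal R^2=2^{-j/5}s\mathcal R^2.\tag{21}$$

**Step 5: Comparison.** Fix $t\in I$ and let $m_j(w)=M_{\sigma_j}\Gamma_t(\ell_t+w)$. By (P3), the function
$$w\mapsto m_{j+1}(w)+\frac{\|w-w_t^j\|^2}{2\sigma_{j+1}}$$
has minimum $m_j(w_t^j)$, attained at $w_t^j-\sigma_{j+1}\gamma_t^j$. Its gradient is $2/\sigma_{j+1}$-Lipschitz. Evaluating it at $w_t^{j+1}$ gives
$$m_{j+1}(w_t^{j+1})+\tfrac12\sigma_{j+1}\|\bar\gamma_t^j\|^2\le m_j(w_t^j)+\sigma_{j+1}\|\gamma_t^j-\bar\gamma_t^j\|^2.$$
Since $\nabla\Gamma_t(y_t)=g_t$, convexity also gives
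$$m_{j_1}(w)\ge\Gamma_t(y_t)+\langle g_t,w-r_t\rangle-\tfrac12\sigma_{j_1}\|g_t\|^2,$$
$$\Gamma_t(y_t)\ge m_{j_0}(r_t)\ge m_{j_0}(u_t)+\langle\gamma_t^{j_0},r_t-u_t\rangle.$$
Add these inequalities, with $w=w_t^{j_1}$. All function values cancel, leaving
$$-\langle g_t-\gamma_t^{j_0},r_t-u_t\rangle\le\tfrac12\sigma_{j_1}\|g_t\|^2+\sum_{j_0\le j<j_1}\sigma_{j+1}\Big(\langle g_t,\bar\gamma_t^j\rangle-\tfrac12\|\bar\gamma_t^j\|^2+\|\gamma_t^j-\bar\gamma^j_t\|^2\Big).$$

Let $b\in[a,a+s]$ with $b-a$ a multiple of $h$. Then $[a,b)$ is a union of cells of each length $\theta_j$. In a sum over $[a,b)$ we may therefore replace $g_t$ by $(\mathbb E_{\theta_j}g)_t$ in the inner product with $\bar\gamma^j_t$. The first two terms in parentheses are then at most $\frac12\|(\mathbb E_{\theta_j}g)_t\|^2$. By (20) and (21),
$$-\sum_{a\le t<b}\langle g_t-\gamma_t^{j_0},r_t-u_t\rangle\lesssim2^{-j_0/5}s^2\rho^2.$$

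We insert this in the identity
$$\|r_b-u_b\|^2=\sum_{a\le t<b}\Big(-2\langle g_t-\tilde g_t,r_t-u_t\rangle+\|g_t-\tilde g_t\|^2\Big).$$
By (4), $\|\gamma^{j_0}-\tilde g\|_I\lesssim2^{j_0}\mathcal C$. By (15) and (17), $\|r_t-u_t\|\lesssim s\rho$. Also $\sum_{t\in I}\|g_t-\tilde g_t\|^2\lesssim s^{6/5}\rho^2\le2^{-j_0/5}s^2\rho^2$. Hence
$$\|r_b-u_b\|^2\lesssim s^2\big(2^{-j_0/5}\rho^2+2^{j_0}\mathcal C\rho\big).$$
Choose $j_0$ large in terms of $n$ and apply Young's inequality. This gives
$$\|r_b-u_b\|\le s\Big(\frac\rho{4n}+C(n)\,\mathcal C\Big).\tag{22}$$

**Step 6: Short windows and conclusion.** If $s<16^{j_0}$, take $\Psi=\Gamma_a$ in Step 2. Transport at scale $1$ and smoothness give $\sup_y\|\nabla G_t(y)-\nabla G_a(y)\|\lesssim s\mathcal C$ for $t\in I$. Since $I-\nabla\Psi$ is nonexpansive, $\|r_b-u_b\|\lesssim s^2\mathcal C\le16^{j_0}s\mathcal C$. So (22) holds in this case too.

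On each cell of length $h$ in $I$, the mean of $g-\tilde g$ is a difference of two values of $r-u$, divided by $h$. Since $s/h\le n$, the bounds (17), (22) and (14) give, for a new constant $C(n)$,
$$X(a,s)=\|\mathbb E_hg\|_I\le6\mathcal D+\tfrac12\mathcal R+C(n)\,\mathcal C\le6\mathcal D+\mathcal B+\tfrac12X(a,s)+C(n)\,\mathcal C.$$
Rearranging proves the lemma. ∎

## Appendix E. Proof of Theorem 9: Weak Feedback

Translate so that $z^*=0$.

**Part (a).** Apply (6) with $\xi_t=V(z_t)-\widetilde V(z_t)$, so that $[\xi]_T\le\varepsilon[V(z_\cdot)]_T$. For small $c_m$, the disturbance term is at most $\frac12[V(z_\cdot)]_T$ and can be absorbed into the left side.

**Part (b).** Strong convexity and (9) give, for every $z$,
$$\|z^i\|\le\kappa\Big(\|V^i(z)\|+2K\big(\|V^{<i}(z)\|+\|z^{<i}\|\big)\Big).$$
By induction on $i$, $\|z\|\le C_m(K\kappa)^m\|V(z)\|$.

Take $T=\lceil C'_m(K\kappa)^{3m}\rceil$ with $C_m'$ large. Then $\Lambda_T\le C_m\log(K\kappa)$, so part (a) applies and (7) holds for this orbit. Consequently some $t<T$ has $\|z_t\|\le\frac12\|z_0\|$, and (2) bounds the orbit until that time. Restarting the argument at each such time proves geometric convergence and the stated uniform bound. ∎
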